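\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\dV}{d_{\mathrm{TV},V}}

\begin{document}
\title[Randomized midpoint Langevin Monte Carlo by contraction]
{Convergence of randomized midpoint Langevin Monte Carlo from one
contraction estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Shen and Su (2025) gave two convergence theorems for randomized
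midpoint Langevin Monte Carlo (RLMC): exponential ergodicity in weighted
total variation for a constant step size, and an error bound of order
$\gamma_n^{1/2}$ for decreasing step sizes $\gamma_n$. We derive both
from a single bound on the Jacobian of one step of the algorithm. The
proofs use no ergodic theorem for Markov chains and no derivative
estimate for the Langevin semigroup. They also give an explicit rate in
the first theorem, and the Wasserstein-2 distance in the second.
\end{abstract}

\maketitle

\section{Introduction}

A common way to sample from $\pi(\dif x)\propto e^{-U(x)}\dif x$ on
$\R^d$ is to discretize the Langevin diffusion
\begin{align}\label{sde}
\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t,
\end{align}
where $B$ is a standard Brownian motion. For the potentials considered
below, this equation has a unique strong solution and leaves $\pi$
invariant. Freezing the drift at the start of each step gives the
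Unadjusted Langevin Algorithm (ULA). The randomized midpoint method of
Shen and Lee \cite{SL} evaluates it instead at a predicted position at a
random time within the step.

We study the version of RLMC in Li, Shen and Su \cite{LSS}, and write it
as an iteration of random maps. Let $u_n,\xi_n,\xi_n'$, $n\geq1$, be
mutually independent, with $u_n$ uniform on $[0,1]$ and $\xi_n,\xi_n'$
standard Gaussian in $\R^d$. For a step size $\gamma>0$, the $n$-th
midpoint and the $n$-th update are
\begin{equation}\label{maps}
\begin{aligned}
M_{n,\gamma}(x)&=x-u_n\gamma\nabla U(x)+\sqrt{2u_n\gamma}\,\xi_n',\\
F_{n,\gamma}(x)&=x-\gamma\nabla U(M_{n,\gamma}(x))+\sqrt{2\gamma}\,\xi_n.
\end{aligned}
\end{equation}
RLMC with constant step size $\eta$ is the Markov chain
$\hat X_n^x=F_{n,\eta}(\hat X_{n-1}^x)$, $\hat X_0^x=x$. Its transition
kernel is denoted by $Q_\eta$.

For the variant in which $\xi_n$ and $\xi_n'$ come from one Brownian
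path, He et al.\ \cite{HBE} proved ergodicity without a rate, and
Wasserstein error bounds can be found in \cite{HBE,YKD}. For
\eqref{maps}, Li, Shen and Su obtained exponential ergodicity
\cite[Theorem 2.3]{LSS} from a theorem of Meyn and Tweedie, after
checking irreducibility, the strong Feller property and a Lyapunov
condition. The form of Harris' theorem in \cite{HM} would shorten this
route, but it still takes a drift condition, a minorization and the
ergodic theorem itself. Their result for decreasing steps
\cite[Theorem 2.6]{LSS} follows the weak error method of Pag\`es and
Panloup \cite{PP}. It rests on five lemmas, among them a decay estimate
for the Hessian of the Langevin semigroup.

In this paper, both results are deduced from the fact that
$F_{n,\gamma}$ is a contraction for every value of the noise. With a
constant step, we compare the chains started at $x$ and at $0$, and
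integrate out the last Gaussian increment. This shows that the laws of
the chain form a Cauchy sequence in weighted total variation, and gives
the invariant measure and the rate at once (Theorem \ref{thm1}). With
decreasing steps, we compare the algorithm with the stationary diffusion.
The local error is then computed under $\pi$, so no uniform moment bound
is needed, and one scalar recursion ends the proof (Theorem \ref{thm2}).

The underlying ideas have a history. Contracting random maps are surveyed
by Diaconis and Freedman \cite{DF}. Using the last step to pass to total
variation is the one-shot coupling of Roberts and Rosenthal \cite{RR} and
Madras and Sezer \cite{MS}; see \cite[Appendix A.2]{Abr} for a recent use
with Langevin algorithms. Weighted norms for iterated Lipschitz maps are
treated through quasi-compactness in \cite[Section 4]{GHL}. Synchronous
coupling with the stationary diffusion is the standard Wasserstein
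analysis of ULA \cite{Da,DM}, and is used for RLMC in \cite{YKD}.
Dividing the error recursion by a power of the step size is a device from
\cite{PP}. The closest result to our contraction estimate is the pathwise
bound of Xiong and Rao \cite[Lemma 3.9]{XR}. It allows larger steps for
ill-conditioned potentials, but does not cover the step sizes of
\cite{LSS} when the condition number is near $1$.

Section \ref{sec:main} contains the statements and compares them with
those of \cite{LSS}. Sections \ref{sec:erg} and \ref{sec:dec} treat
constant and decreasing step sizes, respectively.

\vspace{10pt}
\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|_{\rm op}$ for the operator norm, $\Lcal(X)$ for the law of
$X$, $\|X\|_2=(\E|X|^2)^{1/2}$ and $\mu(h)=\int h\,\dif\mu$. Throughout,
$V(x)=1+|x|^2$. The weighted total variation distance is
\begin{align}\label{wtv}
\dV(\mu,\nu)=\sup_{|h|\leq1+V}|\mu(h)-\nu(h)|
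=\int(1+V)\,\dif|\mu-\nu|,
\end{align}
where $h$ ranges over measurable functions. The Wasserstein distance
$W_2(\mu,\nu)$ is the infimum of $\|X-Y\|_2$ over $X\sim\mu$ and
$Y\sim\nu$. Let $\Gcal$ consist of the $\mathcal C^2$ functions $h$ with
$|\nabla h|\leq1$ and bounded Hessian. These are $1$-Lipschitz, so
\begin{align}\label{dG}
d_\Gcal(\mu,\nu):=\sup_{h\in\Gcal}|\mu(h)-\nu(h)|\leq W_2(\mu,\nu).
\end{align}

\section{Main results}\label{sec:main}

Our hypothesis on the potential is that of \cite{LSS}.

\begin{assumption}\label{assU}
$U\in\mathcal C^2(\R^d,\R)$, $\nabla U(0)=0$, and
$mI\preceq\nabla^2U\preceq LI$ for some constants $0<m<L$.
\end{assumption}

In particular, $\nabla U$ is $L$-Lipschitz, $|\nabla U(x)|\leq L|x|$ and
$U(x)\geq U(0)+m|x|^2/2$. Put
\begin{align*}
\rho(\gamma)=1-m\gamma+\frac{L^2+m^2}{2}\gamma^2,
\qquad \eta_*=\frac{2m}{L^2+m^2}.
\end{align*}
Then $0<\rho(\gamma)<1$ for $0<\gamma<\eta_*$, and $m<L$ gives
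$m/L^2<\eta_*<1/L$.

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{assU} holds and $0<\eta<\eta_*$; this covers
every $\eta\in(0,m/L^2]$. Then $Q_\eta$ has a unique invariant
probability measure $\pi_\eta$. There is a constant $C=C(\eta,m,L,d)$
such that, for every initial law $\nu$ with $\nu(V)<\infty$,
\begin{align*}
\dV(\nu Q_\eta^n,\pi_\eta)\leq C\,\nu(V)\,\rho(\eta)^n,\qquad n\geq0.
\end{align*}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.3]{LSS}, whose bound is
$C(1+\nu(V))e^{-cn}$ with an unspecified $c>0$. Here
$c=-\log\rho(\eta)$, which does not depend on the dimension.
\end{remark}

For a sequence of step sizes $\Gamma=(\gamma_n)_{n\geq1}$, put $t_0=0$
and $t_n=\gamma_1+\dots+\gamma_n$, and define
\begin{align*}
Y_{t_0}^x=x,\qquad Y_{t_n}^x=F_{n,\gamma_n}(Y_{t_{n-1}}^x).
\end{align*}
Let $X^x$ be the solution of \eqref{sde} started at $x$. The condition on
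$\Gamma$ is again taken from \cite{LSS}.

\begin{assumption}\label{assG}
The sequence $\Gamma$ is positive and non-increasing, $\gamma_n\to0$,
$t_n\to\infty$, and
\begin{align*}
\omega:=\limsup_{n\to\infty}
\frac{\gamma_n^{1/2}-\gamma_{n+1}^{1/2}}{\gamma_{n+1}^{3/2}}<\infty.
\end{align*}
\end{assumption}

\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{assU} and \ref{assG} hold with $\omega<m$,
and fix $\delta\in(0,m-\omega)$. There is a constant $C_\Gamma$,
depending only on $\Gamma$, $\delta$ and $U$, such that for all
$x\in\R^d$, $n\geq1$ and $\mu\in\{\Lcal(X_{t_n}^x),\pi\}$,
\begin{align}\label{W2}
W_2\big(\Lcal(Y_{t_n}^x),\mu\big)\leq
\Big(\frac{5L\sqrt d}{\delta}+C_\Gamma(1+|x|)e^{-\delta t_n}\Big)
\gamma_n^{1/2}.
\end{align}
Consequently, with $C$ independent of $x$ and $n$,
\begin{align}\label{Gbound}
d_\Gcal\big(\Lcal(Y_{t_n}^x),\mu\big)\leq C(1+|x|^2)\gamma_n^{1/2}.
\end{align}
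If $\omega<m/2$, then \eqref{Gbound} holds with the $\Gamma$-independent
constant $C=1+10L\sqrt d/m$ for all $x$ and all $n\geq N$, where $N$
depends only on $\Gamma$ and $U$.
\end{theorem}

\begin{remark}
The two bounds \eqref{Gbound} are those of \cite[Theorem 2.6]{LSS}, where
$\omega<m/2$ is assumed. Two points in the wording of that result have to
be corrected.

(i) The test class in \cite{LSS} is defined by finiteness of
$\sup|\nabla h|$ and $\sup\|\nabla^2h\|_{\rm op}$. It is then a vector
space, and any two distinct laws are at infinite distance. The proof
there uses a common bound $|\nabla h|\leq M_1$ on the class. We have
normalized $M_1=1$, and need no common bound on the Hessians.

(ii) For $\mu=\pi$, the constant is said in \cite{LSS} to be independent
of $\Gamma$. This is true for $n\geq N$, as stated above, but cannot be
true for all $n\geq1$. Take $x=0$ and $\gamma_n=\varepsilon n^{-1/2}$, so
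that $\omega=0$, and let $h(z)=1-\cos z_1$, which is in $\Gcal$. As
$\varepsilon\to0$ we have $Y_{t_1}^0\to0$ almost surely. Hence
$\pi(h)-\E h(Y_{t_1}^0)\to\pi(h)>0$, whereas $\gamma_1^{1/2}\to0$.
\end{remark}

\section{Exponential ergodicity with constant step size}\label{sec:erg}

Subsection \ref{sub:thm1} states two elementary lemmas and derives
Theorem \ref{thm1} from them. The lemmas are proved in Subsection
\ref{sub:lem1}.

\subsection{Proof of Theorem \ref{thm1}}\label{sub:thm1}

The first lemma is the contraction estimate behind both theorems.

\begin{lemma}\label{contr}
Under Assumption \ref{assU}, if $0<\gamma\leq1/L$, then for every value
of $(u_n,\xi_n,\xi_n')$,
\begin{align*}
|F_{n,\gamma}(x)-F_{n,\gamma}(y)|\leq\rho(\gamma)|x-y|,
\qquad x,y\in\R^d.
\end{align*}
\end{lemma}

The second describes the effect of a Gaussian increment on a test
function.

\begin{lemma}\label{smooth}
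Let $\sigma>0$, let $\xi$ be standard Gaussian in $\R^d$, and let $h$ be
measurable with $|h|\leq1+V$. Then $g(a)=\E h(a+\sigma\xi)$ satisfies
\begin{align*}
|g(a)-g(b)|\leq C\,V(b)\big(|a-b|+|a-b|^2\big),\qquad a,b\in\R^d,
\end{align*}
where $C$ depends only on $\sigma$ and $d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $Q=Q_\eta$ and $\rho=\rho(\eta)<1$. The constants $C$ below depend
only on $\eta,m,L,d$. Lemma \ref{contr} gives
\begin{align*}
|\hat X_n^x-\hat X_n^0|\leq\rho^n|x|,\qquad
\|\hat X_n^0\|_2\leq\rho\|\hat X_{n-1}^0\|_2+\|F_{n,\eta}(0)\|_2.
\end{align*}
Since $\|F_{n,\eta}(0)\|_2\leq\eta L\sqrt{\eta d}+\sqrt{2\eta d}$, we
have $\sup_n\|\hat X_n^0\|_2\leq C$. In particular $\nu Q^n(V)<\infty$
whenever $\nu(V)<\infty$.

For $n\geq1$, put $A_n^x=\hat X_n^x-\sqrt{2\eta}\,\xi_n$. By
\eqref{maps}, this vector is independent of $\xi_n$. Moreover
$|A_n^x-A_n^0|\leq\rho^n|x|$ and $\E V(A_n^0)\leq C$. If $|h|\leq1+V$,
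Lemma \ref{smooth} with $\sigma=\sqrt{2\eta}$ therefore yields
\begin{align*}
|Q^nh(x)-Q^nh(0)|=\big|\E[g(A_n^x)-g(A_n^0)]\big|
\leq C\big(\rho^n|x|+\rho^{2n}|x|^2\big)\leq C\rho^nV(x).
\end{align*}
The final bound also holds for $n=0$, since $|h(x)-h(0)|\leq4V(x)$.
Integrating against $\nu$ and taking the supremum over $h$, we obtain
\begin{align}\label{forget}
\dV(\nu Q^n,\delta_0Q^n)\leq C\nu(V)\rho^n,\qquad n\geq0.
\end{align}

The choice $\nu=\delta_0Q$ gives
$\dV(\delta_0Q^{n+1},\delta_0Q^n)\leq C\rho^n$. By \eqref{wtv}, the
measures $(1+V)\cdot\delta_0Q^n$ thus form a Cauchy sequence in the
Banach space of finite signed measures with the total variation norm.
Summing the geometric series, we find a probability measure $\pi_\eta$
with $\dV(\delta_0Q^n,\pi_\eta)\leq C\rho^n$. Together with
\eqref{forget}, this is the asserted bound.

Finally, let $f$ be bounded and measurable. We have shown that
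$Q^nf(x)\to\pi_\eta(f)$ for every $x$. Applying this also to $Qf$ gives
$\pi_\eta(Qf)=\pi_\eta(f)$, so $\pi_\eta$ is invariant. For any invariant
probability measure $\mu$, bounded convergence gives
$\mu(f)=\mu(Q^nf)\to\pi_\eta(f)$, so $\mu=\pi_\eta$.
\end{proof}

\subsection{Proofs of the lemmas}\label{sub:lem1}

\begin{proof}[Proof of Lemma \ref{contr}]
Fix the noise and a point $x$, and put $u=u_n$ and
$H=\nabla^2U(M_{n,\gamma}(x))$. Write $\nabla^2U(x)=\frac{L+m}2I+R$, so
that $\|R\|_{\rm op}\leq\frac{L-m}2$, and let
$a=1-u\gamma\frac{L+m}2\in[0,1]$. The Jacobian of $F_{n,\gamma}$ at $x$
is
\begin{align*}
J=I-\gamma H\big(I-u\gamma\nabla^2U(x)\big)=(I-a\gamma H)+u\gamma^2HR.
\end{align*}
As $a\gamma L\leq1$, the symmetric matrix $I-a\gamma H$ has its
eigenvalues in $[0,1-am\gamma]$. Hence
\begin{align*}
\|J\|_{\rm op}\leq1-am\gamma+u\gamma^2\frac{L(L-m)}2
=1-m\gamma+u\gamma^2\frac{L^2+m^2}2\leq\rho(\gamma),
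\end{align*}
and the mean value inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Differentiating the Gaussian density under the integral gives
$\nabla g(a)=\sigma^{-1}\E[\xi\,h(a+\sigma\xi)]$. Since
$V(y+z)\leq2V(y)V(z)$, it follows that $|g|+|\nabla g|\leq KV$ for some
$K=K(\sigma,d)$. Let $r=|a-b|$. On the segment from $b$ to $a$ we have
$V\leq2(1+r^2)V(b)$. If $r\leq1$, the bound on $\nabla g$ gives
$|g(a)-g(b)|\leq4KV(b)r$. If $r>1$, the bound on $g$ gives
$|g(a)|+|g(b)|\leq5KV(b)r^2$.
\end{proof}

\section{Convergence with decreasing step sizes}\label{sec:dec}

Subsection \ref{sub:prelim} sets up the coupling and states the one
further lemma that we need. Theorem \ref{thm2} is proved in Subsection
\ref{sub:thm2}, and the lemma in Subsection \ref{sub:lem2}.

\subsection{Preliminaries}\label{sub:prelim}

Take $B$, $(u_n)$, $(\xi_n')$ and $Z_0\sim\pi$ independent, and set
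\begin{align*}
\xi_n=\gamma_n^{-1/2}(B_{t_n}-B_{t_{n-1}}).
\end{align*}
The variables $u_n,\xi_n,\xi_n'$ then have the joint law required in
\eqref{maps}. Let $X^x$ and $Z$ solve \eqref{sde} with this same $B$,
starting from $x$ and $Z_0$. Thus $Z_t\sim\pi$ for every $t$, and
$\|Z_t\|_2=\|Z_0\|_2<\infty$ because $e^{-U}$ has Gaussian decay. We need
the error of one step only along $Z$.

\begin{lemma}\label{local}
Under Assumption \ref{assU}, if $\gamma_n\leq1/L$, then
\begin{align*}
\|F_{n,\gamma_n}(Z_{t_{n-1}})-Z_{t_n}\|_2\leq5L\sqrt d\,\gamma_n^{3/2}.
\end{align*}
\end{lemma}

\subsection{Proof of Theorem \ref{thm2}}\label{sub:thm2}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $K=5L\sqrt d$. For either choice of $\mu$, the left side of
\eqref{W2} is at most
\begin{align*}
D_n=\|Y_{t_n}^x-Z_{t_n}\|_2+\|X_{t_n}^x-Z_{t_n}\|_2.
\end{align*}
The noise cancels in $X^x-Z$, and strong convexity gives
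$\frac{\dif}{\dif t}|X_t^x-Z_t|^2\leq-2m|X_t^x-Z_t|^2$. During the $n$-th
step, the second term of $D_n$ is therefore multiplied by at most
$e^{-m\gamma_n}\leq1-m\gamma_n+m^2\gamma_n^2/2\leq\rho(\gamma_n)$. In the
first term, insert $F_{n,\gamma_n}(Z_{t_{n-1}})$ and apply Lemmas
\ref{contr} and \ref{local}. Whenever $\gamma_n\leq1/L$, this gives
\begin{align}\label{rec}
D_n\leq\rho(\gamma_n)D_{n-1}+K\gamma_n^{3/2}.
\end{align}

By the definition of $\omega$,
$(\gamma_{n-1}/\gamma_n)^{1/2}\leq1+(\omega+o(1))\gamma_n$, while
$\rho(\gamma_n)=1-(m+o(1))\gamma_n$. Since $\delta<m-\omega$, there is
$n_0\geq1$, independent of $x$, such that
\begin{align*}
\gamma_n\leq1/L\quad\text{and}\quad
0<\rho(\gamma_n)(\gamma_{n-1}/\gamma_n)^{1/2}\leq1-\delta\gamma_n
\qquad\text{for }n>n_0.
\end{align*}
Set $r_n=D_n\gamma_n^{-1/2}$. Dividing \eqref{rec} by $\gamma_n^{1/2}$,
we get
\begin{align*}
r_n-K/\delta\leq(1-\delta\gamma_n)(r_{n-1}-K/\delta),\qquad n>n_0,
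\end{align*}
and hence $r_n\leq K/\delta+r_{n_0}e^{-\delta(t_n-t_{n_0})}$ for
$n\geq n_0$. For the finitely many $n\leq n_0$, we have
$r_n\leq C(1+|x|)$ with $C$ independent of $x$. This follows from
\eqref{maps}, the linear growth of $\nabla U$, and
$|X_t^x-Z_t|\leq|x-Z_0|$. The two bounds on $r_n$ prove \eqref{W2}.

Now \eqref{Gbound} follows from \eqref{dG} and $1+|x|\leq2(1+|x|^2)$. If
$\omega<m/2$, take $\delta=m/2$ and choose $N$ with
$2C_\Gamma e^{-mt_N/2}\leq1$ to obtain the last assertion.
\end{proof}

\subsection{Proof of the lemma}\label{sub:lem2}

\begin{proof}[Proof of Lemma \ref{local}]
Write $s=t_{n-1}$, $\gamma=\gamma_n$ and $M=M_{n,\gamma}(Z_s)$. By the
choice of $\xi_n$,
\begin{align}\label{diff}
F_{n,\gamma}(Z_s)-Z_{s+\gamma}
=\int_s^{s+\gamma}\big(\nabla U(Z_t)-\nabla U(M)\big)\dif t.
\end{align}
Integration by parts, justified by the Gaussian decay of $e^{-U}$, gives
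$\|\nabla U(Z_t)\|_2^2=\pi(|\nabla U|^2)=\pi(\Delta U)\leq Ld$. By
\eqref{sde}, \eqref{maps} and Minkowski's inequality, for
$t\in[s,s+\gamma]$ both $\|Z_t-Z_s\|_2$ and $\|M-Z_s\|_2$ are at most
\begin{align*}
\gamma\sqrt{Ld}+\sqrt{2d\gamma}\leq(1+\sqrt2)\sqrt{d\gamma}.
\end{align*}
Thus $\|Z_t-M\|_2\leq5\sqrt{d\gamma}$. Since $\nabla U$ is $L$-Lipschitz,
the claim follows from \eqref{diff}.
\end{proof}

\end{document}
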